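# Uniform-in-Time Learning Dynamics of Quantized Models with Straight-Through Estimator

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantized models are commonly trained with the straight-through estimator (STE). For quantized linear regression in dimension $d$, Ichikawa, Kashiwamura, and Sakata bounded the distance between STE and an ordinary differential equation (ODE) by $O(d^{-1/2})$, for $O(d)$ steps and under an isotropy assumption. We show that this assumption fails in the setting of their simulations, and we replace the ODE by the exact nonlinear diffusion. Under stability conditions on the hyperparameters, STE with a hard quantizer stays within $O(d^{-1/2})$ of this diffusion at every step, with no limit on the training time. The diffusion converges exponentially to a unique stationary state, whose generalization error solves a scalar equation. On bounded horizons the same rate holds for all hyperparameters. A counterexample shows that the uniform bound needs a stability condition.

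## I. INTRODUCTION

Low-bit weights and activations reduce the cost of running neural networks. Rounding has zero derivative almost everywhere, so training usually updates real-valued latent weights with the gradient taken at their rounded values. This rule is the straight-through estimator [2].

Ichikawa, Kashiwamura, and Sakata [1] studied STE in high-dimensional linear regression with quantized weights and inputs. Their concentration theorem states that two order parameters follow an ODE up to $O(d^{-1/2})$. It has two restrictions. It assumes that the weights orthogonal to the teacher stay isotropic Gaussian. It also covers only $O(d)$ steps, so it does not determine where training settles. They further derive a stochastic differential equation (SDE) for the coordinates, formally and without a rate.

We remove the first restriction for all hyperparameters, and the second in a stable regime. The difficulty is a feedback loop. The noise strength of the SDE is the generalization error, which is itself a discontinuous function of the weights. This feedback can destabilize the stationary state.

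### A. Contribution

- Our main result, Theorem V.2, gives the rate $d^{-1/2}$ uniformly over all steps, without isotropy. It controls the order parameters, the generalization error, and the weight distribution. With label noise and a sufficiently large bit width, it covers every learning rate that [1] finds stable for real-valued weights.
- In the same regime we prove global exponential convergence and determine the stationary error at finite learning rate.
- On bounded horizons the rate holds for every learning rate, bit width, and range, and for unbounded teachers (Theorem IV.2).
- The ODE of [1] is not the high-dimensional limit (Proposition VI.1). The uniform bound can fail at large learning rates, for every bit width (Proposition VI.2).

## II. RELATED WORK

### A. STE Dynamics.

Descent properties, sample complexity, and algorithmic stability of STE have been established for two-layer networks [3]–[5]. Eamaz bounds the average excess loss of a quantized last layer by the squared grid spacing [6], and derives loss laws for wide low-bit networks over long, width-dependent horizons [7]. For the present model, the closest result we know is [1].

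### B. Learning Dynamics in High Dimensions.

Wang, Mattingly, and Lu [8] proved that online regularized regression converges to a nonlinear Fokker–Planck equation. Their theorem assumes a Lipschitz nonlinearity and concerns bounded horizons. High-dimensional limits are also known for diagonal linear networks [9]. Weak rates with discontinuous drift are known for the Euler scheme with additive Gaussian noise [10]. Here the discontinuity enters both the drift and the noise strength.

### C. Long-Time Mean-Field Limits.

We follow the strategy of deducing uniform-in-time estimates from decay of the linearized flow, as in Delarue and Tse [11]. Several other devices are borrowed. The self-bounding smoothing argument comes from inductive proofs of Berry–Esseen bounds [12]. The gradient identity is a Bakry–Émery computation [13], and the step from square integrability to decay is Datko's [14]. Well-posedness through Pinsker's inequality follows Lacker [15]. A solution-dependent clock has been used for neuron models [16].

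## III. PROBLEM SETUP

### A. Notation.

We write $\|\cdot\|_p$ for the $L^p$ norm of a random variable, $\mathbb E_t$ for expectation given the first $t$ steps, and $\phi$ for the standard normal density. For families $\zeta=(\zeta_i)_{i\le d}$ of functions and $\mu=(\mu_i)_{i\le d}$ of measures on $\mathbb R$, set
$$\mu(\zeta)=\frac1d\sum_i\int\zeta_i\,d\mu_i .$$
Operations on families act index by index. Constants $C,c>0$ may depend on the hyperparameters, on $p$, and on the constants in the assumptions. They never depend on $d$ or $t$.

### B. Data Model and Quantized Predictor.

The model is that of [1]. We condition on the teacher $\mathbf w^*$ and put $\rho=\|\mathbf w^*\|^2/d$ and $k_i=1+|w_i^*|$. Each step uses a fresh sample
$$\mathbf x\sim\mathcal N(0,I_d),\qquad y=\mathbf x^\top\mathbf w^*/\sqrt d+\xi,\qquad \xi\sim\mathcal N(0,\sigma^2).$$
For bit width $b\ge2$ and range $\omega>0$, let $L=2^b-2$ and $\Delta=2\omega/L$. The levels are $v_j=-\omega+j\Delta$, the thresholds are $\theta_j=v_j-\Delta/2$, and
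$$\psi(w)=-\omega+\Delta\sum_{j=1}^L\mathbf 1\{w\ge\theta_j\}.$$
The input map $\psi_x$ is another such quantizer or the identity. Put $z_i=\psi_x(x_i)$, $\sigma_\psi^2=\mathbb Ez_i^2$, and $\kappa=\mathbb Ex_iz_i>0$. The prediction is $\hat y=d^{-1/2}\sum_i\psi(w_i)z_i$.

### C. Straight-Through Estimator.

With learning rate $\eta>0$ and ridge parameter $\lambda\ge0$, the update is
$$w_i^{t+1}=w_i^t-\eta\Big[\frac{(\hat y-y)z_i}{\sqrt d}+\frac\lambda d\psi(w_i^t)\Big].\tag{1}$$
Define
$$a=\sigma_\psi^2+\lambda,\quad h=\frac{\eta a}d,\quad \gamma=\frac{\eta\sigma_\psi^2}{2a},\quad \eta_c=\frac{2a}{\sigma_\psi^4},\quad g=\frac\eta{\eta_c}=\gamma\sigma_\psi^2,$$
$$c_i=\kappa w_i^*/a,\qquad \tilde c_i=\kappa w_i^*/\sigma_\psi^2,\qquad \beta_i=\psi-c_i.$$
Step $t$ corresponds to time $s=th$. For real-valued weights, $(c_i)$ is the ridge solution and $\eta_c$ is the stability boundary found in [1].

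### D. Generalization Metric.

Let $\hat\mu_i^t$ be the point mass at $w_i^t$. The generalization error is $\varepsilon_g^t=\mathbb E_t(y-\hat y)^2=\hat\mu^t(f)$, where
$$f_i(w)=\sigma^2+(1-\kappa^2/\sigma_\psi^2)(w_i^*)^2+\sigma_\psi^2(\psi(w)-\tilde c_i)^2 .$$
Let $\varepsilon_{\min}=d^{-1}\sum_i\min f_i$ be the best quantized error. Let $\varepsilon_0$ be the error of the ridge solution, obtained by replacing $\psi(w_i)$ with $c_i$. The order parameters are $m^t=\hat\mu^t(w^*w)$ and $q^t=\hat\mu^t(w^2)$.

## IV. MICROSCOPIC DYNAMICS

In the time $s$, the SDE proposed in [1] reads
$$dW_i=-\beta_i(W_i)\,ds+\sqrt{2D(s)}\,dB_i,\qquad D(s)=\gamma\varepsilon(s),\qquad \varepsilon(s)=\mu_s(f),\tag{2}$$
where $\mu_{i,s}$ is the law of $W_i(s)$. Unless stated otherwise, $\mu_{i,0}$ is the law of $w_i^0$.

**Assumption IV.1.** There are constants $A,A_1,A_2,\dots$ such that:

1. $d^{-1}\sum_ik_i^n\le A_n$ for every $n$.
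2. The $w_i^0$ are independent, with densities at most $Ae^{-|w|/(Ak_i)}$.
3. $\varepsilon(0)\ge1/A$.

Part 2 includes the nondegenerate Gaussian initializations of [1]. We measure the discrepancy between (1) and (2) by
$$\mathcal E_p(t)=\sup_\zeta\|\hat\mu^t(\zeta)-\mu_{th}(\zeta)\|_p ,$$
where $\zeta$ ranges over $w^*w$, $w^2$, $f$, and $\mathbf 1\{w\ge\theta\}$ for $\theta\in\mathbb R$.

**Theorem IV.2.** Under Assumption IV.1, equation (2) has a solution that is unique in law. For all $p,T<\infty$,
$$\max_{t\le Td}\mathcal E_p(t)\le C_T\,d^{-1/2}.$$

The proof is in Appendix B. The rate is optimal, since $q^0$ already fluctuates at this order under Gaussian initialization.

## V. MACROSCOPIC DYNAMICS

### A. Stability Conditions.

Put $R=\sigma_\psi^2\omega+\kappa\sqrt\rho$. Let $c_*>0$ be the absolute constant fixed in Lemma C.1.

**Assumption V.1.** For some $\delta>0$, we have $\max_i|c_i|\le\omega-\delta$ and $\varepsilon_{\min}\ge\delta$, and at least one of the following holds:
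$$\text{(i)}\ \ \frac\eta{\eta_c}+\frac{\sigma_\psi^2\Delta^2}{\varepsilon_0}\le c_*,\qquad \text{(ii)}\ \ \frac\eta{\eta_c}+\frac{4\omega\Delta R^2}{\varepsilon_{\min}^2}\le1-\delta,\qquad \text{(iii)}\ \ \frac{8\omega^2R^2}{\varepsilon_{\min}^2}\le1-\delta .$$

The first requirement says that the range covers the ridge solution. If $|c_i|\ge\omega$, then $W_i$ has no stationary law at positive noise strength.

Condition (i) asks for a learning rate below a fixed fraction of $\eta_c$ and a rounding error below a fixed fraction of $\varepsilon_0$. Since $\varepsilon_{\min}\ge\sigma^2$, condition (ii) holds with noisy labels for any $\eta<\eta_c$ once $b$ is large. Condition (iii) allows every $\eta$ and $b$ when the noise is strong.

### B. Concentration for All Time.

**Theorem V.2.** Under Assumptions IV.1 and V.1, for every $p<\infty$,
$$\sup_{t\ge0}\mathcal E_p(t)\le Cd^{-1/2}.\tag{3}$$
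Moreover, for all $t\ge0$,
$$\|\varepsilon_g^t-\varepsilon^*\|_p\le C\big(e^{-ct/d}+d^{-1/2}\big),\tag{4}$$
where $\varepsilon^*$ is the unique positive solution of
$$\varepsilon^*\Big(1-\frac\eta{\eta_c}\,\frac\Delta d\sum_{i,j}\pi_i(\theta_j)\Big)=\varepsilon_0,\qquad \pi_i(w)\propto\exp\Big(-\frac1{\gamma\varepsilon^*}\int_0^w\beta_i\Big).\tag{5}$$
The bound (4) also holds for every observable in $\mathcal E_p$, with limit $\pi(\zeta)$.

The stationary probability densities $\pi_i$ are piecewise exponential. Replacing $\frac\Delta d\sum_{i,j}\pi_i(\theta_j)$ by $1$ gives the value $\varepsilon_0/(1-\eta/\eta_c)$ for real-valued weights.

The proof is in Appendix C. The jumps of $\psi$ damp perturbations exactly at the points where the jumps of $f$ feed them back into the noise. The damping prevails when $g^2Q<D$, where
$$Q(s)=\frac\Delta d\sum_{i,j}(\theta_j-\tilde c_i)^2\mu_{i,s}(\theta_j).\tag{6}$$
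We verify this inequality along all solutions after a transient. We then show that STE recovers from the rare excursions that occur over an unbounded horizon.

## VI. RESULTS ON SHARPNESS

### A. Failure of Isotropy.

By Itô's formula, $m=\mu_s(w^*w)$ and $q=\mu_s(w^2)$ satisfy
$$\dot m=\kappa\rho/a-\mu_s(w^*\psi),\qquad \dot q=2\kappa m/a-2\mu_s(w\psi)+2\gamma\mu_s(f).\tag{7}$$
The ODE of [1] is (7) with $\mu_{i,s}$ replaced by $\mathcal N(mw_i^*/\rho,\,q-m^2/\rho)$. Denote its predictions by $q_G$ and $\varepsilon_G$. Put
$$\kappa_w=\Delta\sum_j\phi(\theta_j),\qquad S_w=\Delta\sum_j\theta_j^2\phi(\theta_j),\qquad \sigma_w^2=\int\psi^2\phi .$$

**Proposition VI.1.** Let $\mathbf w^*=\mathbf 1_d$ and $\mathbf w^0\sim\mathcal N(0,I_d)$. For all hyperparameters, $(1-\kappa_w)S_w>0$, and as $s\downarrow0$,
$$\varepsilon(s)-\varepsilon_G(s)=-2\sigma_\psi^2(1-\kappa_w)S_w\,s+o(s),$$
$$q(s)-q_G(s)=\big[\sigma_w^2-\kappa_w^2+(1-2g)(1-\kappa_w)S_w\big]s^2+o(s^2).$$

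These curves do not depend on $d$. By Theorem IV.2, STE therefore stays a positive distance from the ODE prediction as $d\to\infty$. The isotropy assumption, as used in [1], fails here. The proof is in Appendix D.

### B. Instability Near the Edge of the Range.

**Proposition VI.2.** Let $\psi_x$ be the identity and $\lambda=\sigma=0$. For every $b\ge2$ and $\omega>0$, there are $\epsilon\in(0,\Delta)$, $\eta$, and $A$ with the following property. For $\mathbf w^*=(\epsilon-\omega)\mathbf 1_d$, no constant $C$ gives (3), with $p=2$, for all $d$ and all initial laws satisfying Assumption IV.1.

This example meets the first two requirements of Assumption V.1. Conditions (i)–(iii) therefore cannot simply be dropped. The proof is in Appendix E.

## VII. CONCLUSION

STE with a hard quantizer follows a nonlinear diffusion at the optimal rate. In the stable regime it does so for all time and settles at the error (5). Our stability conditions are sufficient, and we do not claim that they are necessary. We leave open the uniform bound when weight rounding dominates the error, and the long-time behavior when the range does not cover the ridge solution.

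## APPENDIX A. USEFUL LEMMAS

Fix $p\ge16$. We prove the theorems with exponent $p/4$, which suffices. We may take $d$ large, since the moment bounds below cover bounded $d$. Assumption IV.1 gives $\bar k:=\max_ik_i\le Cd^{1/8}$. It also bounds $D(s)$ and $D^t:=\gamma\varepsilon_g^t$ by a constant $D_+$.

We use Burkholder's inequality $\|\sum Y_t\|_p^2\le C\sum\|Y_t\|_p^2$ for martingale differences. We also use the singular Gronwall inequality: if $e$ is bounded and $e(T)\le e_0(T)+C\int_S^T(T-s)^{-1/2}e(s)\,ds$ for all $T$, then
$$e(T)\le e_0(T)+C'\int_S^Te^{C'(T-s)}(T-s)^{-1/2}e_0(s)\,ds.$$

Let $\alpha>0$ be a small constant depending on $p$, and put $V_i(w)=e^{-\alpha|w|/k_i}$. For right-continuous families of locally bounded variation, define
$$|\zeta|_V=\max_ik_i^{-2}\int V_i|\zeta_i|,\qquad \|\zeta\|_V=|\zeta'|_V ,$$
where $\zeta'$ may be a measure. Every observable in $\mathcal E_p$ has $\|\zeta\|_V\le C$. Integration gives
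$$|\zeta_i|\le k_i^2V_i^{-1}(|\zeta|_V+\|\zeta\|_V),\qquad |\zeta_i-\zeta_i(0)|\le k_i^2V_i^{-1}\|\zeta\|_V.\tag{A.1}$$

With $Z$ standard normal, let
$$H_{s,T}\zeta_i(w)=\mathbb E\,\zeta_i\Big(w+c_i(T-s)+\big(2\textstyle\int_s^TD\big)^{1/2}Z\Big).$$
On intervals of bounded length where $D\ge D_->0$, differentiating the Gaussian kernel and using $|c_i|\le Ck_i$ gives
$$|\partial^jH_{s,T}\zeta|_V\le C(T-s)^{-j/2}|\zeta|_V.\tag{A.2}$$
Itô's formula gives, index by index, the Duhamel formula
$$\mu_T(\zeta)=\mu_S(H_{S,T}\zeta)-\int_S^T\mu_s(\psi\,\partial H_{s,T}\zeta)\,ds.\tag{A.3}$$

Call a solution *regular* on an interval if $D\ge D_->0$ and $d^{-1}\sum_ik_i^2\sup_w\mu_{i,s}/V_i^3\le C$ there. Then $|\mu_s(\zeta)|\le C|\zeta|_V$, and (A.3) shows that $\varepsilon$ is $\frac12$-Hölder.

**Lemma A.1.** Under Assumption IV.1, equation (2) is well posed and regular on bounded intervals. If $\varepsilon_{\min}\ge\delta$, it is well posed for every initial law, and for $T-S\le1$,
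$$\sup_w\mu_{i,T}/V_i^3\le C(T-S)^{-1/2}\int V_i^{-3}d\mu_{i,S}.\tag{A.4}$$
This also holds with $\alpha=0$.

*Proof.* First replace $D$ by $\max(\gamma\varepsilon,D_-)$. In the clock $\varsigma=\int_0^sD$, the equation is
$$dW_i=-D^{-1}\beta_i(W_i)\,d\varsigma+\sqrt2\,dB_i.\tag{A.5}$$
By Girsanov's theorem and Pinsker's inequality, prescribed inputs $D,\tilde D$ give laws at clock $\Sigma$ whose squared total variation distance is at most $C\bar k^2\int_0^\Sigma|D^{-1}-\tilde D^{-1}|^2$. Since each $f_i$ is bounded, Picard iteration gives existence and uniqueness. If $\varepsilon_{\min}\ge\delta$, the truncation at $D_-=\gamma\varepsilon_{\min}$ is inactive.

Under Assumption IV.1 we bound $\varepsilon$ below independently of $D_-$. We have $W_i(s)=W_i(0)+O(k_is)+N_i$, where $N_i$ is Gaussian with variance $2\int_0^sD$ and independent of $W_i(0)$. The initial densities are bounded, so $|\varepsilon(s)-\varepsilon(0)|\le C\sqrt s$ for $s\le 1$. Thus $\varepsilon\ge1/(2A)$ up to a time $s_0>0$.

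On $[s_0,T]$ the variance of $N_i$ is then bounded below. At least half of the indices have $k_i\le2A_1$, and for these both outer cells of $\psi$ have probability at least $c$. On one outer cell $f_i\ge\sigma_\psi^2\omega^2$. Hence $\varepsilon\ge c$ on $[0,T]$, and a small $D_-$ is inactive.

Finally, read (A.3) as an equation for densities. In the norm $\sup|\cdot|/V_i^3$, its kernel has norm at most $C(T-s)^{-1/2}$. Its first term is bounded both by $C\sup\mu_{i,S}/V_i^3$ and by the right side of (A.4). Summing the iterates proves the density bounds. ∎

**Lemma A.2.** Let $u$ be a smooth family determined by the first $t$ steps. Put $Y=(\hat\mu^{t+1}-\hat\mu^t)(u)$ and $\mathcal K(x)=h^{-1/2}e^{-c|x|/\sqrt h}$. Then
$$|\mathbb E_tY-h\hat\mu^t(D^tu''-\beta u')|\le Ch^2\hat\mu^t\big(k^2|u''|+k|u'''|+\mathcal K*|u''''|\big),$$
$$(\mathbb E_t|Y-\mathbb E_tY|^p)^{1/p}\le Ch\big[\hat\mu^t(u'^2)^{1/2}+|\hat\mu^t(u'')|\big]+Ch^{3/2}\big[\hat\mu^t(u''^2)^{1/2}+\hat\mu^t(\mathcal K*|u'''|)\big].$$

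*Proof.* Given the past, $r=\hat y-y$ is centered and sub-Gaussian with a bounded constant. So $X_i=w_i^{t+1}-w_i^t$ has sub-exponential norm at most $C\sqrt h$.

Split off the $i$th summand of $r$, which has size $O(k_i/\sqrt d)$ in every $L^n$. The rest is centered and independent of $x_i$, and $z_i$ is symmetric. Expanding gives
$$\mathbb E_tX_i=-h\beta_i(w_i^t),\qquad \mathbb E_tX_i^2=2hD^t+O(k_i^2h^2),\qquad \mathbb E_tX_i^3=O(k_ih^2).$$
The Taylor remainder involving $u_i^{(j)}$ is at most $\int_{|x|\le|X_i|}|X_i|^{j-1}|u_i^{(j)}(w_i^t+x)|\,dx$. By Minkowski's inequality, its conditional $L^p$ norm is at most $Ch^{j/2}(\mathcal K*|u_i^{(j)}|)(w_i^t)$. Taking $j=4$ proves the first bound.

For the second, take $j=3$. The random part of the linear term is $-\eta rd^{-3/2}\sum_iu_i'z_i$. In the quadratic term, $X_i^2=\eta^2r^2z_i^2/d+O(h^{3/2})$ in $L^p$, and
$$d^{-1}\sum_iu_i''z_i^2=\sigma_\psi^2\hat\mu^t(u'')+d^{-1}\sum_iu_i''(z_i^2-\sigma_\psi^2).$$
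Separate $r$ by Hölder's inequality and apply Burkholder's inequality to the two centered sums. ∎

Under Assumption V.1 the $k_i$ are bounded. Whenever it is in force, we replace them by a common upper bound and rescale $\alpha$, so that $V_i=V=e^{-\alpha|w|}$. We also take $D_-=\gamma\varepsilon_{\min}$.

**Lemma A.3.** Under Assumption IV.1, $\|\hat\mu^t(k^6V^{-3})\|_p\le C_T$ for $t\le Td$. If Assumption V.1 also holds, this bound is uniform in $t$. In that case, for a large constant $M$,
$$\sup_t\mathbb P\big(\hat\mu^t(\cosh3\alpha w)>M\big)\le Cd^{-p/2},$$
and the condition $\mu_s(\cosh3\alpha w)\le M$ holds initially and is preserved by every solution of (2).

*Proof.* For small $\vartheta$, we have $\mathbb E_te^{\pm\vartheta X_i}\le1\mp\vartheta h\beta_i(w_i^t)+C\vartheta^2h$. With $\vartheta=3p\alpha/k_i$ this gives $\mathbb EV_i(w_i^t)^{-3p}\le C_Tk_i$, and the first claim follows.

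Under Assumption V.1, $\beta_i(w)\operatorname{sign}(w)\ge\delta$ for $|w|\ge\omega$. For each small $\vartheta$, therefore,
$$\mathbb E_t\cosh\vartheta w_i^{t+1}\le(1-ch)\cosh\vartheta w_i^t+Ch.$$
The corresponding differential inequality holds for (2). This proves the uniform moment bounds and the invariance.

Now average over $i$ with $\vartheta=3\alpha$ and iterate. By Lemma A.2 the martingale increments have $L^p$ norm $O(h)$, so their geometrically discounted sum has norm $O(\sqrt h)$. The initial fluctuation has the same order. Markov's inequality gives the tail bound. ∎

## APPENDIX B. PROOF OF CONCENTRATION IN MICROSCOPIC STATE

### A. Linearized Flow.

Let $\mu$ be regular on $[S,T]$. In this appendix constants may depend on an upper bound for $T-S$. Define
$$\mathcal B_su=-\psi u'+\gamma\mu_s(u'')f .$$
By (A.1), $\|\mathcal B_su\|_V\le C(|u'|_V+|u''|_V)$. Hence $\|\mathcal B_sH_{s,s'}\zeta\|_V\le C(s'-s)^{-1/2}\|\zeta\|_V$. Iteration gives a unique solution of
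$$\mathcal P_{s,T}\zeta=H_{s,T}\zeta+\int_s^TH_{s,s'}G_{s'}\,ds',\qquad G_s=\mathcal B_s\mathcal P_{s,T}\zeta .$$
For $\|\zeta\|_V\le1$, it satisfies
$$\|\mathcal P_{s,T}\zeta\|_V\le C,\qquad \|G_s\|_V+|(\mathcal P_{s,T}\zeta)''|_V\le C(T-s)^{-1/2}.\tag{B.1}$$
Uniqueness gives $\mathcal P_{S,T}=\mathcal P_{S,s}\mathcal P_{s,T}$. Operator norms below refer to $\|\cdot\|_V$.

For a path $\nu_s$ of families of measures of mass zero, put
$$\mathcal L_T(\zeta)=\nu_S(H_{S,T}\zeta)+\int_S^T\nu_s(\mathcal B_sH_{s,T}\zeta)\,ds,\qquad \mathcal R_T=\nu_T-\mathcal L_T.$$
Apply this definition to $\zeta$ at time $T$ and to $G_s$ at time $s$. Integrate the latter in $s$ and add. By Fubini's theorem the terms $\int\nu_s(G_s)\,ds$ cancel, leaving
$$\nu_T(\zeta)=\nu_S(\mathcal P_{S,T}\zeta)+\mathcal R_T(\zeta)+\int_S^T\mathcal R_s(G_s)\,ds.\tag{B.2}$$

### B. Error on One Time Window.

Now let $\hat\mu_s=\hat\mu^{\lfloor s/h\rfloor}$ and $\nu_s=\hat\mu_s-\mu_s$. Fix a step $t_0$ and define the decreasing events
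$$E_s=\big\{|\nu_{th}(f)|\le(\log d)^{-2}\text{ for all }t_0\le t<\lfloor s/h\rfloor\big\}.$$
Write $\|X\|_{p,s}=\|\mathbf 1_{E_s}X\|_p$ and
$$e(s)=\sup_{\|\zeta\|_V\le1}\|\nu_s(\zeta)\|_{p,s},\qquad \bar e=\sup_{[S,T]}e .$$
The supremum is over deterministic families. By (A.1) and Lemma A.3, $e$ is bounded, even without the indicator.

**Proposition B.1.** Let $S\ge t_0h$ be a multiple of $h$. Suppose that regularity and the moment bound of Lemma A.3 hold on $[S,T]$. Let $K\ge1$ and $\ell=K\sqrt h$. For $d\ge d_0(K)$,
$$e(T)\le\Big(\|\mathcal P_{S,T}\|+C\min\Big\{1,\frac\ell{\sqrt{T-S}}\Big\}\Big)e(S)+C\Big(\ell+\frac{\bar e}K\Big),$$
where $C$ does not depend on $K$.

*Proof.* By (B.1) and (B.2), it suffices to show, for every terminal time in the window and $\|\zeta\|_V\le1$, that
$$\|\mathcal R_T(\zeta)\|_{p,T}\le C\big(\ell+\bar e/K+e(S)\min\{1,\ell/\sqrt{T-S}\}\big).\tag{B.3}$$
By linearity we may take each $\zeta_i$ nondecreasing.

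*Smoothing.* Convolution with smooth one-sided kernels of width $\ell$ gives $\zeta^-\le\zeta\le\zeta^+$ with $|\zeta^+-\zeta^-|_V\le C\ell$. Put
$$u_s=H_{s,T}\zeta^\pm,\qquad \varrho_s=T-s+\ell^2,\qquad \Gamma=1+\bar e/\ell .$$
Then $|u_s^{(j)}|_V\le C\varrho_s^{(1-j)/2}$ for $1\le j\le5$. Writing $\hat\mu=\mu+\nu$, we obtain
$$\|\hat\mu_s(|u_{s'}^{(j)}|)\|_{p,s}\le C|u_{s'}^{(j)}|_V+\bar e\,|u_{s'}^{(j+1)}|_V\le C\Gamma\varrho_s^{(1-j)/2}\tag{B.4}$$
for $1\le j\le4$ and $|s'-s|\le h$. The same bound holds for $\mathcal K*|u_{s'}^{(j)}|$. We use the exact decomposition
$$\hat\mu_T(u_T)-\hat\mu_S(u_S)=\int_S^T\hat\mu_s(\partial_su_s)\,ds+\sum_{S<(t+1)h\le T}(\hat\mu^{t+1}-\hat\mu^t)(u_{(t+1)h}),$$
where $\partial_su_i=-c_iu_i'-Du_i''$. On $E_T$, the $t$th summand may be multiplied by $\mathbf 1_{E_{th}}$, which is known at step $t$.

*Drift.* Replace the conditional mean of that summand by $\int_{th}^{(t+1)h}\hat\mu^t(D^tu_s''-\beta u_s')\,ds$. By Lemma A.2, (B.4), and the formula for $\partial_su$, the error is at most $Ch^2\Gamma(\bar k^2\varrho_{th}^{-1}+\varrho_{th}^{-3/2})$. These errors sum to at most
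$$Ch\Gamma(\bar k^2\log d+\ell^{-1})\le C\sqrt h\,\Gamma .$$
Extending the integral over the last incomplete step costs $Ch\Gamma(\bar k+\ell^{-1})\le C\sqrt h\,\Gamma$.

*Martingale.* Let $s=th$ and $u=u_{s+h}$. By (A.1), $|u_i^{(j)}|\le Ck_i^2V_i^{-1}\varrho_s^{-j/2}$. Also $\hat\mu(u'^2)^2\le\hat\mu(|u'|)\hat\mu(|u'|^3)$. Lemma A.3 and (B.4) therefore give
$$\|\hat\mu_s(u'^2)^{1/2}\|_{p,s}\le C\Gamma\varrho_s^{-3/8},\qquad \|\hat\mu_s(u''^2)^{1/2}\|_p\le C\varrho_s^{-1}.$$
Applying (A.3) to $u''$ on $[S,s]$ gives
$$|\mu_s(u'')|\le C\varrho_S^{-1/2}+C\int_S^s\varrho_{s'}^{-1}ds'\le C(\varrho_S^{-1/2}+\varrho_s^{-3/8}).$$
In addition, $\|\nu_s(u'')\|_{p,s}\le C\bar e/\varrho_s$. By Lemma A.2, the martingale increment has norm at most
$$Ch\Gamma\big(\varrho_s^{-3/8}+\varrho_S^{-1/2}+\ell/\varrho_s\big).$$
The bracket is bounded in $L^2([S,T])$. So the martingale has norm at most $C\sqrt h\,\Gamma$.

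*Feedback.* Subtract (A.3) and use $D^{\lfloor s/h\rfloor}-D(s)=\gamma\nu_s(f)$. This yields
$$\Big\|\mathcal R_T(\zeta^\pm)-\gamma\int_S^T\nu_s(f)\nu_s(u_s'')\,ds\Big\|_{p,T}\le C\sqrt h\,\Gamma=C(\sqrt h+\bar e/K).$$
On $E_T$, Hölder continuity of $\varepsilon$ gives $|\nu_s(f)|\le2(\log d)^{-2}$ except during the last incomplete step, where $|\nu_s(f)|\le C$. The integral thus has norm at most $C\bar e(1/\log d+h/\ell^2)\le C\bar e/K$.

*Removing the smoothing.* Monotonicity and regularity give
$$\nu_T(\zeta^-)-C\ell\le\nu_T(\zeta)\le\nu_T(\zeta^+)+C\ell .$$
For $\chi=\zeta^\pm-\zeta$, (A.2) gives $\|H_{S,T}\chi\|_V\le C\min\{1,\ell/\sqrt{T-S}\}$ and
$$\|\mathcal B_sH_{s,T}\chi\|_V\le C\min\{(T-s)^{-1/2},\ell/(T-s)\}.$$
Hence $\|\mathcal L_T(\chi)\|_{p,T}\le Ce(S)\min\{1,\ell/\sqrt{T-S}\}+C\bar e\,\ell\log d$. This proves (B.3). ∎

### C. Proof of Theorem IV.2.

Take $t_0=S=0$. Independence gives $e(0)\le C\sqrt h$. Apply Proposition B.1 at each time in the horizon, and choose $K$ with $C/K\le\frac12$. This gives $\bar e\le C\sqrt h$.

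It remains to remove the indicator. Whenever $e\le C\sqrt h$ on $[0,s]$ and $s\le d^3h$, a union bound over the first violation gives
$$\mathbb P(E_s^c)\le d^3\big(Cd^{-1/2}\log^2d\big)^p\le Cd^{-p/4}.\tag{B.5}$$
By Hölder's inequality, for $\|\zeta\|_V\le1$,
$$\|\nu_s(\zeta)\|_{p/4}\le e(s)+C\,\mathbb P(E_s^c)^{2/p}.\tag{B.6}$$
Both terms are $O(d^{-1/2})$. ∎

## APPENDIX C. PROOF OF CONCENTRATION FOR ALL TIME

Assumption V.1 holds throughout. Let $\mathcal C$ be the class of all solutions of (2) with $\mu_0(\cosh3\alpha w)\le M$. Point masses are allowed as initial laws. By Lemmas A.1 and A.3, $\mathcal C$ is invariant under time shifts, and its members are uniformly regular on $[1,\infty)$. "Eventually" means after a time that is uniform over $\mathcal C$ and $d$.

### A. Bound on the Feedback.

**Lemma C.1.** There is $s_1\ge1$ such that $g^2Q(s)\le(1-c)D(s)$ for all $s\ge s_1$ and all solutions in $\mathcal C$.

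*Proof under (ii) or (iii).* We first bound the total variation $N$ of the density $\mu_{i,s}$. Start the clock (A.5) at any time. The derivative of the heat kernel has $L^1$ norm $(\pi\varsigma)^{-1/2}$. Since $\sup\mu_i\le N/2$, the variation of $\psi\mu_i$ is at most $2\omega N$. The Duhamel series is therefore majorized by the iterates of
$$N(\Sigma)\le(\pi\Sigma)^{-1/2}+\frac{2\omega}{D_-}\int_0^\Sigma\frac{N(\varsigma)\,d\varsigma}{\sqrt{\pi(\Sigma-\varsigma)}}.$$
For $\sqrt{\pi\Sigma}\le D_-/(4\omega)$, the integral operator has norm at most $\frac12$ in the norm $\sup\sqrt{\pi\varsigma}\,N(\varsigma)$. Hence eventually $N\le8\omega/D_-$.

Note that $d^{-1}\sum_i(\omega+|\tilde c_i|)^2\le R^2/\sigma_\psi^4$. The bound $\sup\mu_i\le4\omega/D_-$ gives $g^2Q/D\le8\omega^2R^2/\varepsilon_{\min}^2$. This settles (iii).

For (ii), convexity gives $\Delta(\theta_j-\tilde c_i)^2\le\int_{v_{j-1}}^{v_j}(\psi-\tilde c_i)^2$. Therefore
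$$\Delta(\theta_j-\tilde c_i)^2\mu_i(\theta_j)\le\int_{v_{j-1}}^{v_j}(\psi-\tilde c_i)^2\mu_i+\frac\Delta2(\omega+|\tilde c_i|)^2\int_{v_{j-1}}^{v_j}|\mu_i'|.$$
Summing and using $f_i\ge\sigma_\psi^2(\psi-\tilde c_i)^2$ gives $g^2Q/D\le g+4\omega\Delta R^2/\varepsilon_{\min}^2$.

*Proof under (i).* Here $C_0$ denotes absolute constants. Suppose $\varepsilon\le\bar\varepsilon$ after time $S$, and put $l=\Delta+\sqrt{\gamma\bar\varepsilon}$. We claim that, for $c_i\le\theta\le\omega$,
$$\mathbb P(W_i(s)\ge\theta)\le C_0e^{-(\theta-c_i)/l}+o_i(s),\tag{C.1}$$
where $d^{-1}\sum_io_i(s)\to0$ uniformly as $s\to\infty$. The lower tail is symmetric.

The claim is trivial if $c_i+3l>\omega$. Otherwise $\beta_i\ge2l$ on $[c_i+3l,\infty)$. Put $x=(w-c_i-3l)_+/l$ and $F=e^x-1-x$. Since $D\le l^2$,
$$DF''-\beta_iF'\le\mathbf 1_{x>0}(2-e^x)\le1-F .$$
So $\mathbb E[F(W_i(s))\mid W_i(S)]\le2$ for large $s$ on the event $|W_i(S)|\le\sqrt{s-S}$. Markov's inequality gives (C.1), with $o_i(s)$ the probability of the complement.

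By (C.1), eventually $\mu_s(\beta^2)\le C_0l^2$. The triangle inequality and (i) then give
$$|\sqrt\varepsilon-\sqrt{\varepsilon_0}|\le\sigma_\psi\mu_s(\beta^2)^{1/2}\le C_0\sqrt{c_*}\,(\sqrt{\varepsilon_0}+\sqrt{\bar\varepsilon}).$$
Choose $c_*$ with $C_0\sqrt{c_*}\le\frac18$ and iterate this improvement of $\bar\varepsilon$. After a bounded number of rounds, eventually $\varepsilon_0/4\le\varepsilon\le4\varepsilon_0$. From now on take $\bar\varepsilon=4\varepsilon_0$ and $D_0=\gamma\varepsilon_0$.

We use the local maximum estimate [17, Ch. VI]. Let $\mu\ge0$ be a weak solution of $\partial_s\mu=(\tilde D\mu'+\tilde\beta\mu)'$ on $(-1,0]\times(-1,1)$, with $\frac14\le\tilde D\le4$ and $|\tilde\beta|\le2$. Then $\mu(0,0)\le C_0\iint\mu$.

Put $x_{ij}=|\theta_j-c_i|$. Rescale around $\theta_j$ with length $r_{ij}=D_0/(x_{ij}+l)\le l$ and time $r_{ij}^2/D_0\le1$. On this cylinder $|\beta_i|\le2(x_{ij}+l)$, so the estimate applies. With (C.1) it gives
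$$\mu_{i,s}(\theta_j)\le C_0\frac{x_{ij}+l}{D_0}\big(e^{-x_{ij}/l}+o_i(s-1)\big).$$
We have $\Delta\le l$ and $\sigma_\psi^2d^{-1}\sum_i(c_i-\tilde c_i)^2\le\varepsilon_0$. Summing in (6), eventually
$$Q\le C_0l^2(l^2+\varepsilon_0/\sigma_\psi^2)/D_0 .$$
Condition (i) gives $\sigma_\psi^2l^2\le C_0c_*\varepsilon_0$, so $g^2Q/D\le C_0c_*$. Decrease $c_*$ until this is at most $\frac12$. ∎

### B. Decay of the Linearized Flow.

**Lemma C.2.** There is $T_1\ge1$ such that $\|\mathcal P_{S,T}\|\le\frac14$ along every solution in $\mathcal C$, whenever $S\ge s_1$ and $T-S\ge T_1$.

*Proof.* Let $\|\zeta\|_V\le1$, $u_s=\mathcal P_{s,T}\zeta$, and $J(s)=\gamma\mu_s(u_s'')$. In distributions,
$$\partial_su'+Du'''-(\beta u')'+Jf'=0,\qquad \partial_s\mu=(D\mu'+\beta\mu)'.\tag{C.2}$$
On $[S,T-1]$, the quantities $Vu'$, $\mu/V^3$, and $J$ are bounded, by (A.1), (B.1), and regularity. Both equations are thus heat equations with sources in weighted $L^2(H^{-1})$. Consequently $V^{6/5}u'$ and $V^{-5/2}\mu$ lie in $L^2(H^1)$, which justifies the following integration by parts:
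$$\frac12\frac d{ds}\mu_s(u'^2)=D\mu_s(u''^2)+Y-2J\sigma_\psi^2\frac\Delta d\sum_{i,j}(\theta_j-\tilde c_i)(\mu_iu_i')(\theta_j).$$
Here $Y=\frac\Delta d\sum_{i,j}(\mu_iu_i'^2)(\theta_j)$ comes from the jumps of $\psi$. We also used that $f_i$ jumps by $2\sigma_\psi^2\Delta(\theta_j-\tilde c_i)$ at $\theta_j$.

By Cauchy–Schwarz, $\mu_s(u''^2)\ge J^2/\gamma^2$. The last term is at most $2|J|\sigma_\psi^2\sqrt{QY}\le Y+\sigma_\psi^4QJ^2$ in absolute value. Lemma C.1 now gives
$$\frac12\frac d{ds}\mu_s(u'^2)\ge\frac{D-g^2Q}{\gamma^2}J^2\ge cJ^2 .$$
Since $\mu_{T-1}(u_{T-1}'^2)\le C$, we obtain $\int_S^{T-1}J^2\le C$, uniformly in $S$ and $T$.

In reversed time, the first equation in (C.2) is the Fokker–Planck equation for the drift $+\beta_i$, with source $Jf_i'$. We construct a weight that decays under this flow. Choose $j$ with $v_{j-1}\le c_i\le v_j$ and put $x=|w-\theta_j|$. Let $\vartheta\in(0,\pi/(4\omega))$ solve $\vartheta\tan(2\omega\vartheta)=\alpha$, and set
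$$\tilde V=\begin{cases}\cos\vartheta x,&x\le2\omega,\\ \cos(2\omega\vartheta)\,e^{-\alpha(x-2\omega)},&x>2\omega.\end{cases}$$
This function is $C^1$ and comparable to $V$, and $\beta_i\tilde V'\le0$. Hence $D\tilde V''+\beta_i\tilde V'$ is at most $-D_-\vartheta^2\tilde V$ for $x<2\omega$, and at most $(D_+\alpha^2-\delta\alpha)\tilde V$ for $x>2\omega$. Both coefficients are negative for small $\alpha$. Duhamel's formula gives, for $s\le T-1$,
$$\|u_s\|_V\le Ce^{-c(T-s)}+C\int_s^{T-1}e^{-c(s'-s)}|J(s')|\,ds'.$$
By Young's inequality and (B.1),
$$\sup_{[S,T]}\|u_s\|_V^2+\int_S^T\|u_s\|_V^2\,ds\le C.$$
In particular, all propagators after time $s_1$ are uniformly bounded. Thus $\|u_S\|_V\le C\|u_s\|_V$ for $S\le s\le T$. Squaring and integrating gives $(T-S)\|u_S\|_V^2\le C$. ∎

### C. Convergence to the Fixed Point.

**Lemma C.3.** Equation (5) has a unique positive solution. Every solution in $\mathcal C$ satisfies $|(\mu_s-\pi)(\zeta)|\le Ce^{-cs}\|\zeta\|_V$.

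*Proof.* Take two members $\mu,\tilde\mu$ of $\mathcal C$, shifted by one time unit so that both are regular from time $0$. For $0\le j\le N$, let $\mu^j$ start from $(1-j/N)\mu_0+(j/N)\tilde\mu_0$. These solutions lie in $\mathcal C$ and are uniformly regular.

Put $\nu=\mu^{j+1}-\mu^j$ and $e_j(s)=\sup_{\|\zeta\|_V\le1}|\nu_s(\zeta)|$, so that $e_j(0)\le C/N$. Linearizing around $\mu^j$, Itô's formula gives exactly
$$\mathcal R_T(\zeta)=\gamma\int_S^T\nu_s(f)\,\nu_s(\partial^2H_{s,T}\zeta)\,ds.$$
For $\|\zeta\|_V\le1$, regularity and (A.2) bound the last factor by
$$C\min\{(T-s)^{-1/2},\,e_j(s)/(T-s)\}\le Ce_j(s)^{1/3}(T-s)^{-2/3}.$$
The first bound in the minimum and Gronwall's inequality give $e_j(T)\le Ce_j(S)$ on bounded windows. Then (B.2) and Lemma C.2 give, for $S\ge s_1$,
$$e_j(S+T_1)\le\tfrac14e_j(S)+Ce_j(S)^{4/3}.$$
For large $N$, induction yields $e_j(s)\le Ce^{-cs}/N$. Summing over $j$ shows that $\mu$ and $\tilde\mu$ approach each other exponentially.

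Let $\pi^\varepsilon$ be the densities in (5) with parameter $\varepsilon$. The map $\varepsilon\mapsto\pi^\varepsilon(f)$ is continuous with values in $[\varepsilon_{\min},D_+/\gamma]$, so it has a fixed point. Each fixed point gives a stationary solution of (2). Its $\cosh3\alpha w$ moment is finite for small $\alpha$, so the drift inequality of Lemma A.3 places it in $\mathcal C$. The fixed point is therefore unique and attracts all of $\mathcal C$.

Finally, $\gamma\varepsilon\,\pi_i'=-\beta_i\pi_i$ gives $\int\beta_i\pi_i=0$ and $\int\beta_i^2\pi_i=\gamma\varepsilon\Delta\sum_j\pi_i(\theta_j)$. Hence $\pi^\varepsilon(f)=\varepsilon_0+\sigma_\psi^2\pi^\varepsilon(\beta^2)$, and the fixed-point equation is (5). ∎

### D. Recovery from Excursions.

**Lemma C.4.** For all $t\ge d^2$,
$$\mathbb P\big(|\varepsilon_g^t-\varepsilon^*|>\tfrac12(\log d)^{-2}\big)\le Cd^{-p/2}.$$

*Proof.* Let $n=\lceil\sqrt{\log d}/h\rceil$. Condition on the state at step $t-n$ and relabel that step as $0$. By Lemma A.3, outside an event of probability $Cd^{-p/2}$, the solution $\bar\mu$ of (2) started from these point masses lies in $\mathcal C$.

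We compare the two evolutions in their own clocks. Index $\bar\mu$ and its coefficient $\bar D$ by the clock in (A.5). For STE put $\varsigma_j=h\sum_{j'<j}D^{j'}$, and let $\hat\mu_\varsigma=\hat\mu^j$ and $\hat D_\varsigma=D^j$ on $[\varsigma_j,\varsigma_{j+1})$. The time $\varsigma_{j+1}$ is known at step $j$.

Fix any $p'\ge2$. Let $\nu=\hat\mu-\bar\mu$, and let $\tilde e(\Sigma)$ be the supremum of $\|\nu_\Sigma(\zeta)\|_{p'}$ over families whose members have total variation at most one. Reduce to monotone $\zeta$ and form $\zeta^\pm$ as in Proposition B.1, now with $\ell=h^{1/10}$. Put $u_\varsigma=e^{(\Sigma-\varsigma)\partial^2}\zeta^\pm$. Its first four derivatives are bounded by $C\ell^{-4}$.

Apply Lemma A.2 to $u_{\varsigma_{j+1}}\mathbf 1\{\varsigma_{j+1}\le\Sigma\}$ and sum over the at most $\Sigma/(hD_-)$ steps. The second-order terms cancel against $\partial_\varsigma u=-u''$. Up to an $L^{p'}$ error $C(1+\Sigma)\sqrt h\,\ell^{-4}$, we obtain
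$$\nu_\Sigma(\zeta^\pm)=-\int_0^\Sigma\big[\hat D^{-1}\nu_\varsigma(\beta u')+(\hat D^{-1}-\bar D^{-1})\bar\mu_\varsigma(\beta u')\big]\,d\varsigma.$$
The supremum and the variation of $\beta u'$ are at most $C(\Sigma-\varsigma)^{-1/2}$, and $|\hat D^{-1}-\bar D^{-1}|\le C|\nu_\varsigma(f)|$. By (A.4) with $\alpha=0$, removing the smoothing costs $C\ell(1+\Sigma^{-1/2})$. Thus
$$\tilde e(\Sigma)\le Ch^{1/10}(1+\Sigma+\Sigma^{-1/2})+C\int_0^\Sigma(\Sigma-\varsigma)^{-1/2}\tilde e(\varsigma)\,d\varsigma .$$
On $I=[D_-nh,D_+(n+1)h]$, Gronwall's inequality gives $\tilde e\le Ce^{C\sqrt{\log d}}h^{1/10}\le Cd^{-1/20}$.

The interval $[\varsigma_n,\varsigma_{n+1})$ contains a point of the grid $hD_-\mathbb N\cap I$, which has $O(d^2)$ points. Take $p'$ large and use a union bound. With probability $1-O(d^{-p/2})$, we have $|\nu_\Sigma(f)|\le d^{-1/40}$ at every grid point. At these points Lemma C.3 gives $|\bar\mu_\Sigma(f)-\varepsilon^*|\le Ce^{-c\sqrt{\log d}}$. Both errors are $o((\log d)^{-2})$. ∎

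### E. Proof of Theorem V.2.

Let $T\ge\max(s_1,t_0h)+T_1+1$. Choose $S\in h\mathbb N$ with $T_1\le T-S\le T_1+1$. Proposition B.1, with a large fixed $K$, and Lemma C.2 give
$$e(T)\le\tfrac12\sup_{[T-T_1-1,\,T]}e+C\sqrt h.\tag{C.3}$$
The constant is independent of $T$ and $t_0$.

For $t\le d^3$, take $t_0=0$. Appendix B gives $e\le C\sqrt h$ on the initial interval. Since $e$ is bounded, (C.3) extends this estimate to all times. Now apply (B.5) and (B.6).

For $t>d^3$, take $t_0=t-d^2$. Iterating (C.3) from the bound $e\le C$ gives $e(th)\le C\sqrt h+Ce^{-cd}$. Lemmas C.3 and C.4 give $\mathbb P(E_{th}^c)\le Cd^{2-p/2}\le Cd^{-p/4}$, so (B.6) applies again.

This proves (3). Lemma C.3 gives the remaining assertions. ∎

## APPENDIX D. PROOF OF THE FAILURE OF ISOTROPY

Since $L$ is even, the thresholds are half-integer multiples of $\Delta$. Hence $S_w>0$, and Poisson summation gives
$$\kappa_w<\Delta\sum_{j\in\mathbb Z}\phi\big((j+\tfrac12)\Delta\big)=1+2\sum_{n\ge1}(-1)^ne^{-2\pi^2n^2/\Delta^2}<1.$$

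Let $\zeta$ be $f$ or $w\psi$. Let $\bar\psi$ equal $\psi$ off the thresholds, with the midpoint values $\bar\psi(\theta_j)=\theta_j$. The Duhamel series shows that $\sup|\mu_s-\phi|/V\to0$ as $s\to0$. The kernel of $H_{s',s}$ has mean $O(s-s')$ and variance of order $s-s'$, so in the limit it puts half its mass on each side of its starting point. Dividing (A.3) by $s$ therefore gives
$$\frac d{ds}\Big|_{0+}\mu_s(\zeta)=\int\big(c_1+D(0)w-\bar\psi\big)\phi\,d\zeta .$$

For the Gaussian closure, (7) and $\int w\psi\phi=\kappa_w$ show that the mean has initial speed $c_1$ and the variance has initial speed $2(D(0)-\kappa_w)$. The corresponding derivative is $\int(c_1+(D(0)-\kappa_w)w)\phi\,d\zeta$. The true derivative minus this one is
$$-\int(\bar\psi-\kappa_ww)\phi\,d\zeta .$$
For $\zeta=f$, symmetry of the thresholds reduces it to $-2\sigma_\psi^2(1-\kappa_w)S_w$. For $\zeta=w\psi$, it equals $-[\sigma_w^2-\kappa_w^2+(1-\kappa_w)S_w]$.

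The first value gives the expansion of $\varepsilon-\varepsilon_G$. The two systems share $\dot m(0)$ and $\dot q(0)$, so inserting both values in (7) gives the expansion of $q-q_G$. ∎

## APPENDIX E. PROOF OF THE INSTABILITY

Here all indices are alike, $\beta=\psi+\omega-\epsilon$, and $f=\beta^2$. Put $U(w)=\int_{\theta_1}^w\beta$ and $\pi=e^{-U}/Z_\epsilon$. Choose $\eta$ so that $\gamma\pi(f)=1$. Then $\pi$ is stationary for (2), with $D=1$.

### A. An Unstable Mode.

Let $\mathcal A=\partial^2-\beta\partial$. For $\Lambda>0$, let $u=(\Lambda-\mathcal A)^{-1}f$. The functions $u,u',u''$ are bounded. The semigroup of $\mathcal A$ preserves monotonicity and so does not increase total variation. Hence $\int|u'|\le C/\Lambda$. By the resolvent identity,
$$F(\Lambda):=\pi(u'')=\pi(\beta u')$$
is continuous, and it tends to $0$ as $\Lambda\to\infty$.

We show that $F(\sqrt\epsilon)>\pi(f)$ for small $\epsilon$. In this step constants do not depend on $\epsilon$. On $w<\theta_1$ we have $\beta=-\epsilon$. On $w>\theta_1$, integrate by parts using $(e^{-U}u')'=e^{-U}(\Lambda u-f)$. This gives
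$$Z_\epsilon\big(F(\Lambda)-\pi(f)\big)=\int_{\theta_1}^\infty\big[(U-1)f-U\Lambda u\big]e^{-U}dw+O(\epsilon+\epsilon/\Lambda).\tag{E.1}$$

Let $W$ be the diffusion with generator $\mathcal A$, started at $w\ge\theta_1$. Let $\tau$ be an independent exponential time of rate $\Lambda$. Then $\Lambda u(w)=\mathbb Ef(W_\tau)$ and $\mathbb E\beta(W_\tau)=\Lambda(w-\mathbb EW_\tau)$. The drift is positive below $\theta_1$, so Itô's formula gives $\mathbb E(\theta_1-W_\tau)_+^2\le2/\Lambda$. Since $f\le\epsilon^2+2\omega(\beta+\epsilon)$,
$$0\le\Lambda u(w)\le C\big(\epsilon+\Lambda(w-\theta_1)+\sqrt\Lambda\big).$$

With $\Lambda=\sqrt\epsilon\to0$, the expression (E.1) therefore converges to $\int_0^\infty(U-1)\beta\,e^{-U}dU$, where $\beta$ is viewed as a function of $U$ at $\epsilon=0$. This is the covariance of $U$ and $\beta$ under the standard exponential law. It is positive, because $\beta$ is nondecreasing and, as $L\ge2$, not constant.

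Fix a small $\epsilon$. By continuity there is $\Lambda>0$ with $F(\Lambda)=\pi(f)$, that is, $\gamma\pi(u'')=1$. In particular $u$ is not constant.

### B. Contradiction with the Uniform Bound.

Suppose (3) holds with one constant for the initial laws $\pi$ and $\mu_0=(1+d^{-1/2}\chi)\pi$, where $\chi=u-\pi(u)$. For large $d$, both satisfy Assumption IV.1 with a common $A$.

The density of $\mu_0^{\otimes d}$ with respect to $\pi^{\otimes d}$ has squared $L^2$ norm $(1+\pi(\chi^2)/d)^d\le C$. By Cauchy–Schwarz, STE started from $\mu_0$ satisfies $\mathbb E|\varepsilon_g^t-\pi(f)|\le Cd^{-1/2}$ for all $t$. Put $\nu_s=\mu_s-\pi$. Applying (3) to $\mu_0$, and Hölder continuity between steps, gives
$$\sup_s|\nu_s(f)|\le Cd^{-1/2}.$$
Girsanov's theorem in the clock (A.5) now bounds the relative entropy of $\mu_s$ with respect to $\pi$ by $C(1+s)/d$. By Pinsker's inequality,
$$\|\nu_s\|_{TV}\le C\sqrt{(1+s)/d}.\tag{E.2}$$

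On the other hand, $\mathcal Au=\Lambda u-f$ and $\gamma\pi(u'')=1$ give
$$\frac d{ds}\nu_s(u)=\Lambda\nu_s(u)+\gamma\nu_s(f)\nu_s(u'').$$
The last term is $O(1/d)$ on bounded intervals. Thus $\sqrt d\,\nu_s(u)\to e^{\Lambda s}\pi(\chi^2)$ as $d\to\infty$. For large $s$ this contradicts (E.2). ∎
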